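# Graded Thresholds and the Limits of Ignoring Weak Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent with $n$ states of mind tries to tell two theories apart. He receives independent, identically distributed signals, none of them conclusive, and decides after a geometric number of them with mean $H\ge2$. Compte and Postlewaite (2012) argue that he gains by ignoring evidence below a threshold. I determine the order of the least welfare loss that this or any other rule can achieve. In their leading example, the least loss relative to knowing the truth is of order $H^{-1+1/D}$. Here $D=\lfloor n/2\rfloor+1$ for their censored simple processes, while $D=2^{n-1}$ for unrestricted processes. I also find $D$ for randomized processes that distinguish $k$ levels of strength. Behind these rates is a two-sided bound that holds for every signal distribution and is tight within a factor of order $n^2$. For symmetric, atomless and unbounded likelihood ratios, it yields a necessary and sufficient condition for one threshold, with randomization, to be optimal up to a constant. Gaussian signals meet the condition, and the leading example does not.

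> *A wise man, therefore, proportions his belief to the evidence.*
> David Hume

## 1 Introduction

Models of bounded memory explain why a sensible person might discard information. If he can hold only a few opinions, each change of opinion erases what he knew before, and a weak signal may not be worth the erasure. Compte and Postlewaite (2012), henceforth CP, build an account of mistaken beliefs on this idea. They start with a rule that moves among finitely many states of mind, and modify it so that all evidence below some strength is ignored.

Two questions are left open by that exercise. How good can the modified rule be? And how much better could the agent do with the same number of states? Consider an example.

Clara reads a stream of reports about a supplier, and sooner or later she will be asked whether he is reliable. She remembers only whether she is favorable, undecided or unfavorable. A high standard of evidence keeps her undecided for too long. A low standard lets her lose a correct opinion too easily. She could escape this dilemma by using two standards, one for adopting an opinion and a more demanding one for giving it up. With more states of mind she could use more standards.

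This paper shows that graded standards can be worth an exponential increase in the number of states. Let $H$ be the expected number of signals. In CP's leading example a Bayesian loses an amount of order $1/H$ relative to knowing the truth. With $n$ states of mind:

- The best of CP's censored simple processes loses $H^{1/(\lfloor n/2\rfloor+1)}$ times as much, up to constants.
- A deterministic process whose successive thresholds are obtained by squaring loses $H^{1/2^{n-1}}$ times as much, up to constants.
- No process improves on the second rate, even if it randomizes and is tailored to the problem.

Censoring therefore needs $2^n-2$ states to match the best rate for $n$ states. To come within a constant factor of the Bayesian it needs on the order of $\log H$ states, where $\log_2\log_2H+O(1)$ are necessary and sufficient in general. I also find the rate for each class in CP's hierarchy of level-$k$ systems when randomization is allowed.

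The main tool is Proposition 4. For every pair of mutually absolutely continuous signal distributions, every $n\ge2$ and every $H\ge2$, it determines the least attainable confusion between the theories within a factor $48n^2$. Confusion, defined below, is of the same order as $H$ times the welfare loss.

The framework goes back to Hellman and Cover (1970), who found the least error in the limit of infinitely many signals. That error is zero when likelihood ratios are unbounded, so their theorem cannot rank processes in CP's example. I borrow their method of sorting states by odds and balancing flows across a cut. What has to be added is that an agent with a finite horizon cannot wait indefinitely for the strongest signals. Wilson (2014) studies optimal processes under geometric stopping with finitely many signals, and hence with bounded likelihood ratios. Flower and Hellman (1972) and Cover, Freedman and Hellman (1976) study a known sample size, for which Freedman (1971) treats Gaussian signals. Cover (1969) exploits unbounded likelihood ratios through thresholds that rise with calendar time, which the agent here does not observe. Compte (2023) develops the single-threshold model further.¹ I know of no earlier determination of the order of the loss under geometric stopping for unbounded likelihood ratios and general $n$.

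Section 2 sets out the model. Section 3 compares processes, first in the example and then in general. Section 4 asks when one threshold is enough, and Section 5 discusses the results. Proofs are in the appendix.

¹ He notes that the marginal effect of censoring can be negative in some problems. Nothing below relies on CP's propositions about that marginal effect.

## 2 The model

**Decision problem.** The true state is $\theta\in\{1,2\}$, and $\theta=1$ has prior probability $\pi^0\in(0,1)$. Action $a\in\{1,2\}$ pays $\mathbf 1\{a=\theta\}-c_a$. The costs are independent of the state and the signals, have full support on $[0,1]^2$, and are seen before acting. The value of belief $\pi$ is
$$v(\pi)=E\max\{\pi-c_1,\,1-\pi-c_2\}.$$

**Signals.** Given $\theta$, signals are independent draws from $P_\theta$, with density $f_\theta$ and expectation $E_\theta$. The two laws are mutually absolutely continuous. The *direction* of a signal $x$ is the state with the larger likelihood. Its *strength* is $l=\max\{f_1/f_2,f_2/f_1\}$. The problem is *symmetric* if $f_1/f_2$ has the same law under $P_1$ as $f_2/f_1$ has under $P_2$.

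After each signal the stream continues with probability $\lambda\ge1/2$. The expected number of signals is $H=1/(1-\lambda)\ge2$.

**Example 1** (CP's leading example). Let $x\in[0,1]$, $f_1(x)=2x$ and $f_2(x)=2(1-x)$. For $y\le1/2$, we have $1+l>1/y$ exactly when $\min\{x,1-x\}<y$. Such a signal arrives
$$\text{in the right direction with probability } y(2-y),\qquad\text{in the wrong direction with probability } y^2. \tag{1}$$

**Mental processes.** A process has a set $S$ of $n\ge2$ states, an initial distribution $\mu$, and transition probabilities $T(s'\mid s,x)$ that do not depend on the date. Write $M_\theta(s,s')=E_\theta T(s'\mid s,x)$. Two subclasses come from CP.

- A *censored simple process* stays put unless $l>1+\beta$. Otherwise it moves deterministically, according to the current state and the direction of the signal. These moves leave no nonempty proper subset of $S$ absorbing.
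- A *level-$k$ process* has $k-1$ thresholds $1+\beta_1<\dots<1+\beta_{k-1}$, which divide strengths into $k$ classes. Transitions depend on the signal only through its direction and class. I allow these transitions to be random, whereas CP's are deterministic.

**Welfare.** Let $\phi_\theta$ be the distribution of the state of mind when the stream stops. The agent acts optimally given that state. His *loss* $\mathcal L$ is the full-information payoff $\pi^0v(1)+(1-\pi^0)v(0)$ less his expected payoff.

It is easier to work with
$$\nu_\theta=\sum_{t\ge0}\lambda^t\mu M_\theta^t,\qquad R=\sum_{s}\min\{\nu_1(s),\nu_2(s)\}.$$
Here $\nu_\theta(s)$ is the expected number of signals that find the agent in state $s$, so $\nu_\theta(S)=H$. I call $R\in[1,H]$ the *confusion* of the process. Write $R_n(H)$ for its infimum over all $n$-state processes. The notation $X\asymp Y$ means that $X/Y$ is bounded above and below by positive constants.

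**Lemma 1:** *For every process, $\mathcal L\asymp R/H$. The constants depend only on the prior, the cost distribution and $\int\min\{f_1,f_2\}$. A Bayesian's loss is at least a positive constant times $1/H$.*

## 3 Comparing mental processes

**Objective.** I first construct a process for Example 1 and show that its rate cannot be improved. I then measure the cost of CP's restrictions, and finally turn to arbitrary signals. The lower bounds allow the process to be tailored to the problem, so they also apply to processes that must serve many problems.

### 3.1 The squaring process

Fix $y\in(0,1/2]$ and put $y_j=y^{2^j}$. Say that a signal has *grade $j$* if $1+l>1/y_j$; a signal may have several grades. The states of mind are
$$-(n-1),\ -(n-3),\ \dots,\ n-3,\ n-1.$$
The agent starts at $0$ or $1$, whichever is in this list. Evidence for $\theta=1$ pushes him up and evidence for $\theta=2$ pushes him down, one state at a time and within the list. In state $s$:

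- A move away from zero requires a signal of grade $|s|$.
- A move toward or across zero requires a signal of grade $|s|-1$.

All other signals are ignored. With three states this is Clara's rule: she adopts an opinion when $1+l>1/y$ and abandons it when $1+l>1/y^2$.

**Proposition 1:** *In Example 1, for all $n\ge2$ and $H\ge2$, every $n$-state process has*
$$R\ \ge\ \tfrac1{48}\,H^{1/2^{n-1}}.$$
*The squaring process has*
$$R\ \le\ \frac6y\left(4+Hy^{2^{n-1}}\right).$$
*In particular, $y=\frac12H^{-1/2^{n-1}}$ gives $R\le60\,H^{1/2^{n-1}}$.*

Proof: See appendix.

The choice $y=1/2$ gives the strength thresholds $1,3,15,255,65535,\dots$. This process has $R\le60$ at every horizon $H\le2^{2^{n-1}}$ simultaneously. With six states, that covers all horizons up to four billion. Conversely, the lower bound shows that keeping $R$ bounded requires $n\ge\log_2\log_2H-O(1)$.

### 3.2 Processes with fewer thresholds

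**Proposition 2:** *In Example 1, let $n\ge2$, $H\ge2$ and $m=\lfloor n/2\rfloor$. The infimum of $R$ over $n$-state censored simple processes, and over $\beta$, lies between $\frac1{36}H^{1/(m+1)}$ and $14\,H^{1/(m+1)}$.*

Proof: See appendix.

A censored simple process with $n'$ states thus matches the exponent of Proposition 1 if and only if $n'\ge2^n-2$.

The next result fills in the range between one threshold and many. For $k\ge2$ let
$$D(n,k)=\max\Big\{\prod_{h=1}^{k-1}(1+n_h)\ :\ n_h\in\{0,1,2,\dots\},\ \sum_{h=1}^{k-1}n_h=n-1\Big\}.$$

**Proposition 3:** *In Example 1, let $n,k\ge2$ and $H\ge2$. The infimum of $R$ over $n$-state, possibly randomized, level-$k$ processes, and over their thresholds, lies between*
$$\frac{H^{1/D(n,k)}}{24\cdot8^n}\qquad\text{and}\qquad12n^2H^{1/D(n,k)}.$$

Proof: See appendix.

For fixed $n$, the least loss in each class is therefore of order $H^{-1+1/D}$, with $D$ as follows.

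| States | Censored simple | Level 2 | Level 3 | Unrestricted |
|---|---|---|---|---|
| $2$ | 2 | 2 | 2 | 2 |
| $3$ | 2 | 3 | 4 | 4 |
| $5$ | 3 | 5 | 9 | 16 |
| $7$ | 4 | 7 | 16 | 64 |
| $n$ | $\lfloor n/2\rfloor+1$ | $n$ | $\lfloor(n+1)^2/4\rfloor$ | $2^{n-1}$ |

As long as $k<n$, some $n_h$ is at least 2, and splitting it raises the product. So each added threshold strictly improves the rate until there are $n-1$ of them. Further thresholds leave the rate unchanged.

### 3.3 Arbitrary signals

**Alarms.** An *alarm* is a function $A(x)\in[0,1]$, the probability of reacting to signal $x$. For $N\ge1$ define
$$\ell_1(N)=\max\Big\{\frac{E_1A}{E_2A}:E_1A\ge\frac1N\Big\},\qquad \ell_2(N)=\max\Big\{\frac{E_2A}{E_1A}:E_2A\ge\frac1N\Big\}.$$
Thus $\ell_\theta(N)$ is the strongest evidence for $\theta$ that one can expect within $N$ periods when $\theta$ is true. It is finite, nondecreasing and at least 1. By the Neyman–Pearson lemma, the maximum is attained by a likelihood-ratio test with $E_\theta A=1/N$. When $\theta$ is false, that alarm takes
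$$\Psi_\theta(N)=N\ell_\theta(N)$$
periods on average to ring.

**Ladders.** For positive numbers $u,u'$, say that $(u,u')$ is a *$\theta$-link at scale $N$* if
$$u'\le u\,\ell_\theta\big(N\max\{1,\,u,\,1/u'\}\big). \tag{2}$$
A *ladder at scale $N$* is a sequence of positive numbers
$$r_1,\ q_1,\ r_2,\ \dots,\ q_{n-1},\ r_n,\qquad r_1\le N/H,\quad r_n\ge H/N,$$
in which every $(r_i,q_i)$ is a 1-link and every $(q_i,r_{i+1})$ is a 2-link.

One can read $r_i$ as the odds on $\theta=1$ in state $i$, and $q_i$ as the odds attached to a passage between states $i$ and $i+1$. Condition (2) says that the further these odds are from even, the longer the agent can afford to wait for an alarm.

Let $N_n(H)$ be the infimum of the scales $N\ge1$ at which a ladder exists. A sequence of ones shows that $N_n(H)\le H$.

**Proposition 4:** *For all mutually absolutely continuous $P_1,P_2$, all $n\ge2$ and all $H\ge2$,*
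$$\tfrac1{12}\,N_n(H)\ \le\ R_n(H)\ \le\ 4n^2\,N_n(H).$$
*The upper bound holds for processes that start in a fixed state and move only between neighboring states. If the likelihood ratio is atomless, these processes can be taken deterministic.*

Proof: See appendix.

**Corollary 1:** *(a) In a symmetric problem, write $\ell=\ell_1=\ell_2$ and $\Psi=\Psi_1=\Psi_2$, and let $\Psi^j$ be the $j$-th iterate of $\Psi$. Then*
$$N_n(H)=\inf\{N\ge1:\Psi^{n-1}(N)\ge H\}.$$

*(b) Suppose $\ell_\theta(N)\asymp N^{\rho_\theta-1}$ with $\rho_1,\rho_2\ge1$. For fixed odd $n=2m+1$,*
$$R_n(H)\asymp H^{1/(\rho_1\rho_2)^m}.$$

Part (a) has a simple interpretation. An agent who tolerates about $N$ periods of confusion can wait $N$ periods for a first opinion. A false opinion then arises with probability about $1/\ell(N)$. He can therefore afford to wait $N\ell(N)=\Psi(N)$ periods to correct it. In this way the false-alarm time of each move becomes the waiting time allowed for the next. Proposition 4 says that no arrangement of the states, however intricate, makes this sequence grow faster, apart from a constant factor in its starting point.

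## 4 When one threshold is enough

In Example 1 a longer wait brings much stronger evidence, and graded thresholds exploit this. When it brings only slightly stronger evidence, CP's single threshold should be adequate. The following result locates the boundary. Let $R_n^{(2)}(H)$ be the infimum of $R$ over $n$-state, possibly randomized, level-2 processes and over their threshold.

**Proposition 5:** *Consider a symmetric problem whose likelihood ratio is atomless and unbounded. The following are equivalent:*

1. *$\ell(N\ell(N))/\ell(N)$ is bounded over $N\ge1$.*
2. *For each $n\ge2$, the ratio $R_n^{(2)}(H)/R_n(H)$ is bounded over $H\ge2$.*
3. *That ratio is bounded for $n=3$.*

Proof: See appendix.

Suppose that $\log\ell(N)=c(\log N)^p+O(1)$ with $c>0$ and $0<p\le1$. Then
$$\log\ell(N\ell(N))-\log\ell(N)=\big(c^2p+o(1)\big)(\log N)^{2p-1}+O(1),$$
so one threshold is enough exactly when $p\le1/2$. Example 1 has $p=1$.

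Gaussian signals with unit variance and means $d$ apart have $\log\ell(N)=d\sqrt{2\log N}+O(1)$, by the usual estimate of the normal tail. They lie exactly on the boundary, and one threshold is enough for them.

## 5 Discussion

The results support one part of CP's account. The best rate in their example is attained by a process that ignores weak evidence. But the meaning of "weak" must vary with the state of mind. No fixed division of strengths into fewer than $n$ classes attains that rate.

CP stress that a single process must serve many problems. The squaring process uses neither the prior nor the cost distribution. With $y=1/2$ it does not use the horizon either. It also needs little information about the signals.

**Corollary 2:** *Fix $n\ge2$, and take the squaring process with $y=\frac12H^{-1/2^{n-1}}$. Consider any problem, symmetric or not, in which*
$$c/u\ \le\ P_\theta(\text{direction }\theta,\ l>u)\ \le\ C/u\qquad\text{for all }u\ge1,\ \theta=1,2,$$
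*with $0<c\le C$. Then this process has $R\asymp R_n(H)\asymp H^{1/2^{n-1}}$, with constants depending only on $n$, $c$ and $C$.*

**Extensions.**

1. CP's account of superstition concerns theories for which supporting evidence can be strong while contrary evidence is always weak. An instance is $f_1=1$ and $f_2=2(1-x)$ on $[0,1]$, where $\ell_1(N)=N$ and $\ell_2\le2$. By Corollary 1(b), $R_{2m+1}(H)\asymp H^{1/2^m}$. The agent needs $2m+1$ states to obtain the rate that $m+1$ states give in Example 1.

2. The constants above are not claimed to be sharp. The lower bound in Proposition 3 covers deterministic level-$k$ processes, but I do not determine their exact rate for general $k<n$. The proofs rely on geometric stopping and on there being two theories.

## 6 Appendix

Proposition 4 is proved first, since the other propositions draw on it or on its lemmas.

**Proof of Lemma 1.** We have
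$$\pi v(1)+(1-\pi)v(0)-v(\pi)=E\min\{(1-\pi)(1+c_1-c_2),\ \pi(1+c_2-c_1)\}.$$
This lies between $\kappa\min\{\pi,1-\pi\}$ and $2\min\{\pi,1-\pi\}$, where $\kappa=E(1-|c_1-c_2|)>0$. Put $\omega=\sum_s\min\{\phi_1(s),\phi_2(s)\}$. Averaging over posteriors gives
$$\kappa\min\{\pi^0,1-\pi^0\}\,\omega\le\mathcal L\le2\omega.$$
Since $\nu_\theta=\mu+(H-1)\phi_\theta$, we have $R=1+(H-1)\omega$, and so $\omega\le R/H\le\omega+1/H$.

With probability $1/H$ only one signal arrives. Hence $\omega\ge H^{-1}\int\min\{f_1,f_2\}$, which gives $\omega\asymp R/H$. The last inequality also holds for an agent who remembers the whole history. ∎

**Two facts about flows.** From $\nu_\theta=\mu+\lambda\nu_\theta M_\theta$, any partition $S=V\cup U$ satisfies
$$F_\theta:=\mu(U)+\lambda\sum_{s\in V}\nu_\theta(s)M_\theta(s,U)=\sum_{s\in U}\nu_\theta(s)\big[1-\lambda+\lambda M_\theta(s,V)\big]. \tag{3}$$
The first expression counts the spells in $U$ by how they begin, and the second by how they end. The next lemma is a standard computation for reversible chains.

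**Lemma 2:** *Let a chain on $\{1,\dots,n\}$ start at $i_0$ and move only between neighbors. Suppose that positive numbers $w(i)$ and $g(i)$ satisfy*
$$g(i)=w(i)M(i,i+1)=w(i+1)M(i+1,i).$$
*Then for every $i$,*
$$\frac{\nu(i)}{w(i)}\le\frac H{w(n)}+2\sum_{j=i_0}^{n-1}\frac1{g(j)}.$$

Proof: Put $h=\nu/w$ and $U=\{j+1,\dots,n\}$. By (3),
$$\lambda g(j)\,[h(j)-h(j+1)]=\nu(U)/H-\mu(U).$$
The right side is at most 0 for $j<i_0$, and lies in $[0,1]$ for $j\ge i_0$. So $h$ is largest at $i_0$. Sum over $j\ge i_0$, using $h(n)\le H/w(n)$ and $\lambda\ge1/2$. ∎

**Three facts about links.**

- (L1) Any pair with $u'\le u$ is a link. A link remains one if $u$ is raised, $u'$ is lowered, or the scale is raised. This is immediate from (2).
- (L2) Links survive projection of both terms onto a closed interval. Indeed, either the projected $u'$ is at most the projected $u$, or $u$ has weakly risen and $u'$ has weakly fallen.
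- (L3) The pair $(u,u')$ is a $\theta$-link if and only if $(1/u',1/u)$ is. Exchanging the names of the theories therefore turns a ladder into its reversed reciprocal. I call this operation *reflection*.

### Proof of Proposition 4: the lower bound

Take a process with confusion $R$. We construct a ladder at scale $12R$. This is trivial if $12R\ge H$, so assume $12R<H$.

The same states are reachable under both theories. Discard the others; a ladder with fewer terms can be lengthened by repeating its last term. Number the states so that $r_s=\nu_1(s)/\nu_2(s)$ is nondecreasing. Note that
$$\nu_1(s)=\max\{1,r_s\}\min\{\nu_1(s),\nu_2(s)\}. \tag{4}$$
Summing gives $H\le R\max\{1,r_n\}$, so $r_n\ge H/R$. By reflection, $r_1\le R/H$.

Call $(u,u')$ a *near $\theta$-link* if it is a $\theta$-link at scale $4R$, or if $u\le1\le u'$ and $u'\le3u\,\ell_\theta(4R)$.

**Lemma 3:** *If $r_i<H/(4R)$ and $r_{i+1}>4R/H$, there is $q_i$ such that $(r_i,q_i)$ is a near 1-link and $(q_i,r_{i+1})$ is a near 2-link.*

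Proof: Let $V=\{1,\dots,i\}$ and let $U$ be its complement. After a reflection if necessary, we are in one of two cases:

- (a) $r_i\ge1$.
- (b) $r_i<1<r_{i+1}$ and $\mu(U)\le1/2$.

Put $z=\max\{1,r_i\}$. In both cases $\nu_2(U)\le R$, and (4) gives $\nu_1(V)\le Rz\le H/4$. The second expression in (3) then gives $F_1\ge\nu_1(U)/H\ge3/4$.

*Leaving $U$.* Consider the alarm
$$A(x)=\frac1R\sum_{s\in U}\nu_2(s)\big[1-\lambda+\lambda T(V\mid s,x)\big].$$
It has $E_2A=F_2/R$ and $E_1A\le F_1/(Rr_{i+1})$. If $F_1/F_2\le b$, then $E_2A\ge3/(4bR)$. Consequently
$$F_1/F_2\le b\quad\Longrightarrow\quad r_{i+1}\le\frac{F_1}{F_2}\,\frac{E_2A}{E_1A}\le b\,\ell_2(4bR/3). \tag{5}$$

*Entering $U$.* Put $q=r_i\ell_1(4Rz)$, so that $(r_i,q)$ is a 1-link at scale $4R$.

In case (a), consider
$$B(x)=\frac1{Rr_i}\Big[\mu(U)+\lambda\sum_{s\in V}\nu_1(s)T(U\mid s,x)\Big].$$
This is at most 1, by (4) and because $\mu(s)\le\min\{\nu_1(s),\nu_2(s)\}$. It has $E_1B=F_1/(Rr_i)\ge3/(4Rr_i)$ and $E_2B\le F_2/R$. Hence
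$$F_1/F_2\le r_iE_1B/E_2B\le q.$$
By (5), $(q,r_{i+1})$ is a 2-link at scale $4R$. Take $q_i=q$.

In case (b), consider instead
$$B(x)=\frac\lambda R\sum_{s\in V}\nu_1(s)T(U\mid s,x).$$
Since $\mu(U)\le\frac12\le\frac23F_1$, we have $E_1B\ge F_1/(3R)\ge1/(4R)$. Also $E_2B\le r_iF_2/R$. Hence
$$F_1/F_2\le3r_iE_1B/E_2B\le3q,$$
and (5) gives $r_{i+1}\le3q\,\ell_2(4qR)$.

If $3q\ge1$, take $q_i=3q$. The second pair is then a link at scale $4R$, and the first is a near link. If $3q<1$, take $q_i=q$. The first pair is then a link at scale $4R$, and the second is a near link. ∎

It remains to remove the factor 3. Let $\hat u$ be the point of $[u/3,3u]$ closest to 1. The map $u\mapsto\hat u$ is nondecreasing, and it has the following properties:

- If $u\le u'$, then $\hat u'/\hat u\le u'/u$.
- If $u\le1\le u'$, then $\hat u'/\hat u\le\max\{1,u'/(3u)\}$.
- Always $3\max\{1,\hat u,1/\hat u'\}\ge\max\{1,u,1/u'\}$.

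So it turns every near link into a link at scale $N=12R$. Apply it to all the $r_i$ and to the $q_i$ of Lemma 3, and then project onto $[N/H,H/N]$. The links survive by (L2), and $r_1$ and $r_n$ become the two endpoints.

For an index $i$ not covered by Lemma 3, $r_i$ and $r_{i+1}$ are sent to the same endpoint. Give $q_i$ that value. We have a ladder at scale $12R$. ∎

### Proof of Proposition 4: the upper bound

Take a ladder at scale $N$. If $N\ge H$, every process has $R\le N$, so assume $N<H$. Replace the terms by their running maxima and project onto $[N/H,H/N]$. By (L1) and (L2), the result is a nondecreasing ladder with $r_1=N/H$ and $r_n=H/N$. Define
$$w_1(i)=N\max\{r_i,1\},\qquad w_2(i)=N\max\{1/r_i,1\},$$
$$g_1(i)=\min\{q_i,1\},\qquad g_2(i)=\min\{1/q_i,1\}.$$

For each $i<n$ there are alarms $A_i$ and $B_{i+1}$ with
$$E_\theta A_i=\frac{g_\theta(i)}{w_\theta(i)},\qquad E_\theta B_{i+1}=\frac{g_\theta(i)}{w_\theta(i+1)}\qquad(\theta=1,2).$$
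To see this for $A_i$, note that the requirements are
$$1/E_1A_i=N\max\{1,r_i,1/q_i\},\qquad E_1A_i/E_2A_i=q_i/r_i\ge1.$$
By (2), they are met by a mixture of the Neyman–Pearson alarm and a constant alarm. For $B_{i+1}$ the requirements are
$$1/E_2B_{i+1}=N\max\{1,q_i,1/r_{i+1}\},\qquad E_2B_{i+1}/E_1B_{i+1}=r_{i+1}/q_i\ge1,$$
and the same argument applies.

In state $i$, let the agent move up with probability $A_i(x)/2$ and down with probability $B_i(x)/2$, where $A_n=B_1=0$. He starts at the first $i_0$ with $q_{i_0}\ge1$, or at $i_0=n$ if there is none.

Under $\theta=1$, Lemma 2 applies with $w=w_1$ and $g=g_1/2$. Since $w_1(n)=H$ and $g_1(j)=1$ for $j\ge i_0$, it gives
$$\nu_1(i)\le\big(1+4(n-1)\big)w_1(i)\le4n\,w_1(i).$$
Likewise $w_2(1)=H$ and $g_2(j)=1$ for $j<i_0$. Applying Lemma 2 in the reverse order gives $\nu_2(i)\le4n\,w_2(i)$. As $\min\{w_1(i),w_2(i)\}=N$, we obtain $R\le4n^2N$.

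These transitions depend only on the likelihood ratio. For finitely many atomless measures, any randomized choice among finitely many outcomes can be replaced by a deterministic choice with the same outcome probabilities under each measure (Dvoretzky, Wald and Wolfowitz, 1951). In the atomless case, applying this in each state leaves $M_1$ and $M_2$ unchanged. ∎

### Proof of Corollary 1

Index the terms of a ladder as $z_{-(n-1)},\dots,z_0,\dots,z_{n-1}$. Put $Y_0=N$ and $Y_{j+1}=\Psi_\theta(Y_j)$, where $\theta$ is the type of the link $(z_j,z_{j+1})$. Define $Y_{-1},Y_{-2},\dots$ in the same way, going down from the middle. Two statements hold:
$$\text{if a ladder exists at scale }N,\text{ then }\max\{Y_{n-1},Y_{-(n-1)}\}\ge H; \tag{6}$$
$$\text{if }\min\{Y_{n-1},Y_{-(n-1)}\}\ge H,\text{ then a ladder exists at scale }N. \tag{7}$$

For (6), assume by reflection that $z_0\le1$. We show by induction that $N\max\{1,z_j\}\le Y_j$ for $j\ge0$. The step is trivial if $z_{j+1}\le1$. Otherwise (2) gives
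$$Nz_{j+1}\le Nz_j\,\ell_\theta(N\max\{1,z_j\})\le\Psi_\theta(Y_j).$$
Thus $H\le Nz_{n-1}\le Y_{n-1}$. For (7), take $z_j=Y_j/N$ and $z_{-j}=N/Y_{-j}$ for $j\ge0$.

In part (a), both extreme values equal $\Psi^{n-1}(N)$. In part (b), each is obtained by applying $\Psi_1$ and $\Psi_2$ $m$ times apiece, so both are of order $N^{(\rho_1\rho_2)^m}$. Proposition 4 completes the proof. ∎

### Proof of Proposition 1

*Lower bound.* The best alarm for $\theta=1$ has the form $x>1-\xi$. It has $1/N=\xi(2-\xi)$ and $\Psi(N)=1/\xi^2\le4N^2$. So $4\Psi(N)\le(4N)^2$, and hence $\Psi^{n-1}(N)\le(4N)^{2^{n-1}}$. Corollary 1(a) gives $N_n(H)\ge\frac14H^{1/2^{n-1}}$. Now apply Proposition 4.

*Upper bound.* Let $\theta=1$, and let the initial state be any of $-1,0,1$ that exists. Put $p_j=y_j(2-y_j)\ge\frac32y_j$. By (1) and $y_j^2=y_{j+1}$, the available moves have these probabilities:

| State | Up | Down |
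|---|---|---|
| $s>0$ | $p_s$ | $y_s$ |
| $s=0$ | $p_0$ | $y_1$ |
| $s<0$ | $p_{\lvert s\rvert-1}$ | $y_{\lvert s\rvert+1}$ |

Let $s_*\in\{-1,0\}$ be the largest nonpositive state. Choose $w$ and $g$ as in Lemma 2, with $w(s_*)=1$. Then $g(s_*)=p_0$.

Above $s_*$ we have $g(s)/g(s-2)=p_s/y_s\ge3/2$. Therefore
$$\sum_{s\ge s_*}\frac1{g(s)}\le\frac3{p_0}\le\frac2y,\qquad w(n-1)=\frac{g(n-3)}{y_{n-1}}\ge\frac y{y_{n-1}}.$$
For $s\le0$ we have $w(s-2)/w(s)=y_{|s|+1}/p_{|s|+1}\le2/3$. So the weights of the nonpositive states sum to at most 3. Lemma 2 yields
$$\nu_1(\{s\le0\})\le\frac3y\,(Hy_{n-1}+4).$$
By reflection, the same bound holds for $\nu_2(\{s\ge0\})$. The sum of these two quantities is at least $R$. ∎

### Proof of Proposition 2

Put $y=1/(2+\beta)$. By (1), a signal is processed with probability $2y$ under either theory, and each direction has probability at least $y^2$.

*Lower bound.* The identity $\nu_\theta=\mu+\lambda\nu_\theta M_\theta$ gives
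$$(1/H+2y)\,\nu_\theta(s')\ \ge\ \mu(s')+\lambda y^2\nu_\theta(s) \tag{8}$$
whenever a processed signal can lead from $s$ to $s'$. It also gives (8) without the last term for every $s'$. Hence $R\ge1/(1/H+2y)$.

If $y\le1/H$, then $R\ge H/3$ and we are done. So let $y>1/H$. Then $R\ge1/(3y)$, and (8) gives $\nu_\theta(s')\ge(y/6)\,\nu_\theta(s)$ along every possible move.

Let $S_1=\{s:\nu_1(s)\ge\nu_2(s)\}$ and let $S_2$ be its complement, so that $R=\nu_1(S_2)+\nu_2(S_1)$. One of the two sets has at most $m$ elements. The argument is the same for either, so say it is $S_1$.

If $\nu_1(S_1)\le H/2$, then $R\ge H/2$. Otherwise some $s\in S_1$ has $\nu_1(s)\ge H/(2m)$. As no proper subset is absorbing, a path of at most $m$ moves leads from $s$ to $S_2$. Therefore
$$R\ge\frac H{2m}\Big(\frac y6\Big)^m\ge\frac H{2m}(18R)^{-m}.$$
This gives $(18R)^{m+1}\ge H/m$. Since $m^{1/(m+1)}\le2$, we obtain $R\ge H^{1/(m+1)}/36$.

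*Upper bound.* Use the states and initial state of the squaring process, but let every processed signal move the agent one step in its direction, where possible. Under $\theta=1$, with $w(s_*)=1$, both $w$ and $g$ grow upward by the factor $(2-y)/y$. This factor is at least 3 and at least $1/y$.

There are $m$ positive states, so the top weight is at least $y^{-m}$. The weights of the nonpositive states sum to at most $3/2$, and $\sum_{s\ge s_*}1/g(s)\le1/y$. Lemma 2 and reflection give $R\le3(Hy^m+2/y)$. Take $y=\frac12H^{-1/(m+1)}$. ∎

### Proof of Proposition 3

Fix the thresholds. A level-$k$ process is an unrestricted process for the coarse signal consisting of direction and class. That signal defines a symmetric problem, to which Proposition 4 and Corollary 1(a) apply. Denote its functions by $\bar\ell$ and $\bar\Psi$.

Put $a_0=2$, $a_h=2+\beta_h$ for $1\le h<k$, and $a_k=\infty$. Class $h\in\{0,\dots,k-1\}$ consists of the signals with $1/a_{h+1}<\min\{x,1-x\}\le1/a_h$.

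*Lower bound.* Let $\bar y$ be the midpoint of that interval. A coarse signal in class $h$ has strength $(1-\bar y)/\bar y\le2a_h$. Classes $h$ and above have total probability $2/a_h$ under either theory.

Let $a(N)$ be the largest $a_h$ not exceeding $4N$. The classes with $a_h>4N$ have total probability below $1/(2N)$. So an alarm with $E_1A\ge1/N$ draws at least half of $E_1A$ from coarse signals with likelihood ratio at most $2a(N)$. It follows that
$$\bar\ell(N)\le4a(N).$$

Define $Y_0=N$ and $Y_{j+1}=4a(Y_j)Y_j$, so that $\bar\Psi^{n-1}(N)\le Y_{n-1}$. The sequence $a(Y_j)$ is nondecreasing. Among the first $n-1$ steps, those that use $a_h$ therefore form a run, of length $n_h$ say.

The run with $h=0$ comes first and multiplies $Y$ by at most $8^{n-1}$. A run with $h\ge1$ that starts at $Y$ has $4a_h\le16Y$. It therefore takes $16Y$ to at most $(16Y)^{1+n_h}$. Altogether,
$$\bar\Psi^{n-1}(N)\le\big(16\cdot8^{n-1}N\big)^{D(n,k)}.$$
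Corollary 1(a) and Proposition 4 give the lower bound, whatever the thresholds.

*Upper bound.* Take $(n_h)$ attaining $D=D(n,k)$. Discard any zero entries, since the process may disregard the corresponding thresholds. Put $a_1=3H^{1/D}$ and $a_{h+1}=a_h^{1+n_h}$, and use these numbers to define one threshold for each remaining entry.

By (1), the alarm that rings on favorable signals in classes $h$ and above has $E_1A\ge1/a_h$ and $E_1A/E_2A\ge a_h$. So $\bar\ell(N)\ge a_h$ for all $N\ge a_h$, and hence $\bar\Psi^{n_h}(a_h)\ge a_h^{1+n_h}$. Composing these inequalities gives $\bar\Psi^{n-1}(a_1)\ge a_1^D\ge H$. Proposition 4 now gives the bound $4n^2a_1$. ∎

### Proof of Proposition 5

As above, bars refer to the coarse signal. Clearly 2 implies 3.

*1 implies 2.* Let $C\ge1$ bound the ratio in statement 1, and put $N=2N_n(H)$. Then $\ell(\Psi^j(N))\le C^j\ell(N)$, so
$$H\le\Psi^{n-1}(N)\le C^{n^2}N\ell(N)^{n-1}.$$
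Put $N'=C^{n^2}N\ge2$. The right direction has probability above $1/2$, and the likelihood ratio is atomless. So we can place the threshold so that strong evidence in the right direction has probability exactly $1/N'$.

This event is a Neyman–Pearson alarm. Hence $\bar\ell\ge\ell(N')$ on $[N',\infty)$, and $\bar\Psi^{n-1}(N')\ge N'\ell(N')^{n-1}\ge H$. By Proposition 4,
$$R_n^{(2)}(H)\le4n^2N'\le96\,n^2C^{n^2}R_n(H).$$

*3 implies 1.* Take any threshold, and let $1/K$ be the probability of strong evidence in the right direction. This coarse signal has likelihood ratio $\ell(K)$, the largest of the four, so $\bar\ell\le\ell(K)$ everywhere.

The other three have likelihood ratios no larger than that of the whole event "direction 1", and that ratio is at most $b=\ell(2)$. When $N\le K/2$, an alarm with $E_1A\ge1/N$ draws at least half of $E_1A$ from these three. So $\bar\ell(N)\le2b$ for such $N$.

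If $K\le4bN$, it follows that $\bar\Psi^2(N)\le N\ell(4bN)^2$. If $K>4bN$, it follows that $\bar\Psi^2(N)\le4b^2N$. For every threshold, then,
$$\bar\Psi^2(N)\le4b^2N\,\ell(4bN)^2. \tag{9}$$

Now let $N\ge2$ and $H=\Psi^2(N)=N\ell(N)\ell(\Psi(N))$. Proposition 4 gives $R_3(H)\le36N$. By statement 3 and the lower bound in Proposition 4, some threshold has $\bar\Psi^2(C'N)\ge H$, with $C'$ independent of $N$. Combining this with (9), there is a constant $C>1$ such that
$$\ell(N)\,\ell(\Psi(N))\le C\,\ell(CN)^2\qquad\text{for all }N\ge2. \tag{10}$$

It remains to bound $\ell(CN)/\ell(N)$. Put $\delta_j=\ell(C^{j+1})/\ell(C^j)\ge1$. Since $\ell$ is unbounded, $\Psi(N)\ge C^3N$ for large $N$. Taking $N=C^j$ in (10) gives
$$\delta_{j+1}\delta_{j+2}\le C\delta_j\qquad\text{for all large }j.$$
If $\delta_{j+1}\ge C$, this gives $\delta_{j+2}\le\delta_j$. If $\delta_{j+1}<C$, the same inequality at $j+1$ gives $\delta_{j+2}\le C\delta_{j+1}<C^2$. So $(\delta_j)$ is bounded. By monotonicity $\ell(CN)/\ell(N)$ is bounded, and (10) gives statement 1. ∎

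### Proof of Corollary 2

We may take $C\ge1$. Signals favoring $\theta$ with strength above $2CN$ have $P_\theta$-probability at most $1/(2N)$. The argument used for Proposition 3 then gives $\ell_\theta(N)\le4CN$. By (6) and Proposition 4, $R_n(H)$ is at least a constant times $H^{1/2^{n-1}}$.

Under the other theory, signals favoring $\theta$ with strength above $u$ have probability at most $C/u^2$. They also have probability at least $c^2/(4Cu^2)$, because strengths in $(u,2Cu/c]$ have $P_\theta$-probability at least $c/(2u)$.

So each probability of moving in the squaring process is within a constant factor of its value in Example 1. For fixed $n$, the same is true of the quantities $w$ and $g$ in the proof of Proposition 1. The upper bound proved there therefore holds up to a constant. ∎
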